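# Learning Zero-Sum Linear Quadratic Games against a Hidden Opponent with the Optimal Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free methods for zero-sum Linear Quadratic (LQ) games, such as the nested method of Wu et al. [1], let the learner operate the disturbance as well as the controller. We determine what can be guaranteed when the disturbance belongs to a real opponent. A game with horizon $N$ and $d$ control inputs is played repeatedly. The learner knows its own positive definite cost weights and sees the states, but neither the dynamics nor the opponent's input. The opponent is adaptive, sees the current control, and is restricted only by a linear growth bound. In expectation, the equilibrium controller pays at most the value of the game plus the opponent's effort. We prove that the optimal long-run competitive ratio against this benchmark, in the worst case over compact families of games, is exactly $Nd+1$: (i) given a bound $\kappa$ on the squared closed-loop gain of the equilibrium controller, a deterministic nested algorithm attains the ratio $(1+\epsilon)^3(Nd+1)$, with work per episode polynomial in the dimensions, $N$, $\kappa$ and $1/\epsilon$; (ii) no learner, even a randomized one, can guarantee a ratio below $Nd+1$. The additive cost of learning is sublinear in the number of episodes, but can be exponential in $N$. For time-invariant games with $m$ states and no process noise, the optimal ratio is at most $3m+d$, and it is of order $m+d$ for long horizons.

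## 1. Introduction

Linear quadratic problems are the main setting in which learning-based control admits precise guarantees. For the linear quadratic regulator, policy gradient methods find the optimal controller from simulated costs despite nonconvexity [2]. Robust design adds a second player, who chooses the disturbance and pays a quadratic penalty for it. The equilibrium controller of the resulting zero-sum LQ game satisfies, against every disturbance policy,

$$
\text{expected control cost}\ \le\ \text{value of the game}+\text{expected effort of the opponent}. \tag{1.1}
$$

This inequality underlies the game approach to $\mathcal H_\infty$ control [3].

Zhang et al. [6] showed that such a controller can be learned without a model in the finite-horizon setting. Wu et al. [1] reduced the sample complexity to $\widetilde{\mathcal O}(\epsilon^{-2})$ and proved last-iterate convergence. Both algorithms have an inner loop that trains the maximizing player, so the designer must be able to drive the disturbance channel. On an operating plant this is usually impossible. The disturbance is not measured, and it may react to the state and to the control. It can therefore imitate a change in the dynamics, which prevents identification of the plant however many episodes are played.

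We ask how much of (1.1) survives in this situation. The answer is that its right-hand side must be multiplied by $Nd+1$, one plus the number of scalar decisions in an episode. This factor does not depend on the state dimension, on controllability, or on the robustness margin of the game.

**Contributions.** Throughout, the learner knows its positive definite cost weights, and the opponent's input grows at most linearly with the trajectory.

1. We give a nested algorithm that competes with every causal linear controller of bounded closed-loop gain, up to a factor $(1+\epsilon)^3(Nd+1)$ and an additive term (Theorem 5.2). The bound holds on every sample path and every interval of episodes. It gives (1.1) with the same factor and a sublinear additive term (Theorem 5.4). No robust initial controller is needed, and the noise needs only second moments.
2. We prove that $Nd+1$ is optimal when the opponent sees the current control. Even against a fixed linear state feedback, no learner can guarantee less than $(N-1)d+1$ (Theorem 5.6).
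3. We show that observing the game cost, as in [1], does not make a smaller ratio $c$ attainable within $\frac14e^{Nd/(3c)}$ episodes. This bound uses an opponent that can spend effort without moving the state (Theorem 5.7).
4. For time-invariant games without process noise, we prove the horizon-free upper bound $3m+d$. The lower bound $(m+d)/9$ holds in the limit of long horizons (Theorem 5.8).

**Paper organization.** Section 2 reviews related work, and Section 3 defines the game and the learning protocol. Section 4 presents the algorithm. Section 5 contains the main results, and Section 6 lists open questions. Two auxiliary lemmas and the remaining proofs are in the appendices.

## 2. Related work

**Policy optimization for zero-sum LQ games.** Nested gradient methods and their implicit regularization were developed in [4, 5, 6, 1]. Cui et al. [7] analyze a dual-loop policy iteration with inexact updates. In these works, either the model is known or the algorithm chooses both inputs. Wang et al. [8] bound the regret of a method based on least squares estimates of the dynamics. In our setting the dynamics cannot be estimated consistently.

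**Games with unobserved opponents.** For finite Markov games with observed rewards, Tian et al. [9] obtained regret $\widetilde{\mathcal O}(T^{2/3})$ against the value over $T$ episodes. Liu et al. [10] improved this to $\widetilde{\mathcal O}(\sqrt T)$. Sublinear regret of this kind corresponds to competitive ratio one. We show that in LQ games it is impossible in general from states alone, and that it can take exponentially many episodes when costs are observed.

**Minimax adaptive control.** This literature studies the gain of an adaptive loop along one trajectory, including the learning transient [11, 12]. Exact solutions are known for certain fully actuated plants [13] and for a scalar peak criterion [14]. For fully actuated plants, Chen et al. [15] obtain an $\ell_2$-gain exponential in the dimension, and such a dependence is necessary [16]. We use episodes and charge the transient to an additive term, so our ratio measures the loss that remains after learning. From Rantzer [12] we take the device of letting the opponent choose the next state, so that the model enters only through a quadratic penalty on the data.

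**Nonstochastic control.** For uniformly bounded disturbances, sublinear regret against linear controllers is possible on unknown time-invariant plants, under stability or controllability assumptions [16, 17, 18]. The equilibrium disturbance of an LQ game is a linear feedback and has no such uniform bound. We use the free response of a plant in the same way as [18].

**Techniques.** Our outer loop follows the reduction of Blackwell approachability to online gradient descent [19, 20]. Correcting an iterate by repeated calls to an approximate oracle goes back to Kakade et al. [21]. Triangular factorization of indefinite forms is classical in $\mathcal H_\infty$ theory [22]. Our lower bounds use non-revealing strategies in the sense of Aumann and Maschler [23], and Theorem 5.7 uses near-orthogonality as in misspecified linear bandits [24]. To our knowledge, the trace bound in Lemma 5.1 and the resulting optimal ratios are new.

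## 3. Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\langle M,M'\rangle=\operatorname{Tr}(M^\top M')$ and $a_+=\max\{a,0\}$. For a vector $z$, we let $z_{<i}=(z_1,\dots,z_{i-1})$.

**Stochastic zero-sum LQ games.** The state evolves as

$$
x_{h+1}=A_hx_h+B_hu_h+D_hw_h+\xi_h,\qquad h=0,\dots,N-1, \tag{3.1}
$$

where $x_h\in\mathbb R^m$, $u_h\in\mathbb R^d$ and $w_h\in\mathbb R^n$. The *control cost* and the opponent's *effort* are

$$
J=\sum_{h=0}^{N}x_h^\top Q_hx_h+\sum_{h=0}^{N-1}u_h^\top R^u_hu_h,\qquad W=\sum_{h=0}^{N-1}w_h^\top R^w_hw_h .
$$

All weights $Q_h,R_h^u,R_h^w$ are positive definite, whereas [1] also allows semidefinite $Q_h$. The controller minimizes $\mathbb E[J-W]$ and the opponent maximizes it.

**Assumption 3.1.** The blocks of $\boldsymbol\xi=(x_0,\xi_0,\dots,\xi_{N-1})$ are independent and have finite second moments. Each $\xi_h$ has mean zero.

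Set $P_N=Q_N$, and define $P_h$ backward by $x^\top P_hx=\min_u\max_w g_h(x,u,w)$, where

$$
g_h(x,u,w)=x^\top Q_hx+u^\top R_h^uu-w^\top R_h^ww+\|P_{h+1}^{1/2}(A_hx+B_hu+D_hw)\|^2 .
$$

**Assumption 3.2.** For every $h$, $R^w_h-D_h^\top P_{h+1}D_h\succ0$.

This is the standard existence condition [3, 1]. From now on, a *game* satisfies both assumptions. Then $P_h\succeq Q_h$, and $g_h$ is strictly convex in $u$ and strictly concave in $w$. Its saddle point is linear in $x$, so there are gains $K_h^*,L_h^*$ with

$$
g_h(x,-K_h^*x,w)\le x^\top P_hx\le g_h(x,u,-L_h^*x)\quad\text{for all }x,u,w. \tag{3.2}
$$

The value of the game is $V^*=\mathbb E[x_0^\top P_0x_0]+\sum_h\mathbb E[\xi_h^\top P_{h+1}\xi_h]$.

**Learning protocol.** The game is played in episodes $k=1,2,\dots$ with independent copies $\boldsymbol\xi^k$ of the noise. At stage $h$, the learner sees $x_h$ and chooses $u_h$. It may use the weights $Q_h,R_h^u$, all earlier states and controls, and private randomness. The opponent knows the game and the history, including $u_h$, and chooses $w_h$. Then $\xi_h$ is drawn.

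An opponent is *admissible* if there is a constant $\ell$, unknown to the learner, such that in every episode

$$
\|w_h\|\le\ell\,\big(1+\|(x_0,u_0,\dots,x_h,u_h)\|\big).
$$

This covers the equilibrium policy and every bounded sequence of linear feedbacks. We write $J_k$ and $W_k$ for the cost and effort in episode $k$.

A *compact family* is a set of games with common dimensions and common weights $Q_h,R_h^u$, whose matrices $(A_h,B_h,D_h,R_h^w)_h$ form a compact set.

**Definition 3.3.** A learner is *$c$-competitive* on a family if, for every game in the family and every admissible opponent, each $\mathbb EJ_k$ is finite and

$$
\sum_{k=1}^T\mathbb EJ_k\le c\sum_{k=1}^T\big(V^*+\mathbb EW_k\big)+o(T). \tag{3.3}
$$

The *optimal ratio* $c^*(N,d)$ is the infimum of all $c$ such that every compact family with horizon $N$ and $d$ control inputs has a $c$-competitive learner.

**Compact reformulation.** Let $p=Nd$ and $q=m(N+1)+p$. We list the weighted trajectory in time order:

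$$
z=\big(Q_0^{1/2}x_0,\ (R_0^u)^{1/2}u_0,\ \dots,\ (R^u_{N-1})^{1/2}u_{N-1},\ Q_N^{1/2}x_N\big)\in\mathbb R^q .
$$

Thus $J=\|z\|^2$. Let $\mathcal U$ be the set of the $p$ control indices. The learner chooses $z_i$, for $i\in\mathcal U$, knowing $z_{<i}$. Write $\boldsymbol x$ and $\boldsymbol u$ for the stacked states and controls.

A *plant* is a linear map $G:\boldsymbol u\mapsto\boldsymbol x$ whose $h$-th block depends only on $u_0,\dots,u_{h-1}$. A *controller* is a linear map $K:\boldsymbol x\mapsto\boldsymbol u$ whose $h$-th block depends only on $x_0,\dots,x_h$. We say that $z$ *obeys* $K$ if $\boldsymbol u=-K\boldsymbol x$.

Given $G$, $K$ and any $z$, the triangular system

$$
\boldsymbol x'=G\boldsymbol u'+(\boldsymbol x-G\boldsymbol u),\qquad \boldsymbol u'=-K\boldsymbol x' \tag{3.4}
$$

has a unique solution. We denote its weighted trajectory by $X_{G,K}z$. If $G$ is the input-to-state map of (3.1), this is the trajectory that $K$ would have produced under the same initial state, noise and disturbance sequence. We call $\|X_{G,K}\|$ the *closed-loop gain*. For a game, $X^*$ denotes the matrix associated with its plant and its equilibrium controller $K^*$.

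## 4. Nested Certificate Descent Algorithm

The algorithm maintains a quadratic form on trajectories in place of a model.

**Definition 4.1.** A matrix $M^*\succeq0$ is a *certificate* if there is a controller $K$ such that $z^\top M^*z\ge\|z\|^2$ for every $z\in\mathbb R^q$ obeying $K$.

If $z$ obeys $K$, then it solves (3.4), so $X_{G,K}z=z$. Hence every $X_{G,K}^\top X_{G,K}$ is a certificate. The identity matrix is also one.

Fix $\epsilon\in(0,1]$ and $\kappa\ge1$, and let $\mathcal C=\{M:0\preceq M\preceq\kappa I\}$. The Frobenius projection $\operatorname{Proj}_{\mathcal C}$ clips eigenvalues to $[0,\kappa]$. The squared Frobenius diameter of $\mathcal C$ is $q\kappa^2$.

### 4.1. An auxiliary game

Consider the game with payoff $\|z\|^2-c\,z^\top Mz$ in which the opponent chooses all state coordinates directly. The next lemma solves it approximately, without any convexity or concavity assumption.

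**Lemma 4.2 (Alternative).** Let $M\in\mathcal C$ and $c\ge1+\epsilon$. Put $\beta=2q^2c\kappa/\epsilon$ and $\Gamma=3\sqrt q\,\beta^2$. With polynomially many (in $q$) arithmetic operations and eigendecompositions, one can compute one of the following:

- **(a)** a causal rule for the learner under which, whatever the states are,
$$\|z\|^2\le c\,z^\top Mz\quad\text{and}\quad |z_i|\le\Gamma\|z_{<i}\|\ \text{ for all }i\in\mathcal U;$$
- **(b)** a subspace $\mathcal V$ of dimension at most $p+1$, on which $c\,z^\top Mz\le(1+\epsilon)\|z\|^2$, and which contains, for every controller $K$, a nonzero vector obeying $K$.

*Proof. Step 1: a nondegenerate form.* The trailing principal submatrices of $cM$ have at most $q^2$ eigenvalues in total. Let $\sigma=\epsilon/(2q^2)$. Each eigenvalue is at distance less than $\sigma$ from at most one of the $q^2+1$ points $1,1+2\sigma,\dots,1+\epsilon$. Choose a point $t$ at distance at least $\sigma$ from all of them, and put $F=tI-cM$. Let $F_i$ be the submatrix of $F$ on the indices $i,\dots,q$. Then

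$$
\|F_i^{-1}\|\le1/\sigma,\qquad\|F\|\le c\kappa=\sigma\beta .
$$

*Step 2: completion of squares.* Let $v_i\in\mathbb R^q$ vanish before index $i$ and equal the first column of $F_i^{-1}$ from index $i$ on. Then $Fv_i$ has entry $1$ at index $i$ and vanishes after $i$. Therefore

$$
\psi_i(z):=v_i^\top Fz=z_i+(\text{a linear function of }z_{<i}),
$$

and $v_j^\top Fv_i=0$ for $j>i$. Also $v_i^\top Fv_i=(v_i)_i=1/\lambda_i$, where $\lambda_i\neq0$ is the Schur complement of $F_{i+1}$ in $F_i$, and $\lambda_q=F_q$. Expanding $z$ in this $F$-orthogonal basis gives

$$
z^\top Fz=\sum_{i=1}^q\lambda_i\psi_i(z)^2. \tag{4.1}
$$

By Step 1, $\|Fv_i\|\le\beta$ and $\sigma\le|\lambda_i|\le\|F\|+\|F\|^2/\sigma\le2\sigma\beta^2$.

Call an index $i$ *irregular* if $i\in\mathcal U$ and $\lambda_i<0$, or if $i\notin\mathcal U$ and $\lambda_i>0$. Let $j$ be the last irregular index, if there is one.

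*Step 3: case (a).* If no index is irregular, the learner chooses each $z_i$, $i\in\mathcal U$, so that $\psi_i(z)=0$. If $j\in\mathcal U$, it does the same for $i\ne j$, and chooses $z_j$ so that

$$
\psi_j(z)=\Big(|\lambda_j|^{-1}\sum_{i<j}\lambda_i\psi_i(z)^2\Big)_+^{1/2}. \tag{4.2}
$$

The terms of (4.1) up to index $j$ then have a nonpositive sum, and every later term is nonpositive. In both situations $z^\top Fz\le0$, which gives $\|z\|^2\le c\,z^\top Mz$. The right-hand side of (4.2) is at most $\sqrt{2q}\,\beta^2\|z_{<j}\|$. Hence

$$|z_i|\le(\beta+\sqrt{2q}\,\beta^2)\|z_{<i}\|\le\Gamma\|z_{<i}\|\quad\text{for all }i\in\mathcal U.$$

*Step 4: case (b).* Suppose $j\notin\mathcal U$. Let

$$
\mathcal V=\{z:\ z_{<j}=0,\ \ \psi_i(z)=0\text{ for all }i>j\text{ with }i\notin\mathcal U\}.
$$

A vector in $\mathcal V$ is determined by $z_j$ and its control coordinates, so $\dim\mathcal V\le p+1$. On $\mathcal V$, only terms with $\lambda_i>0$ remain in (4.1). Thus $c\,z^\top Mz\le t\|z\|^2\le(1+\epsilon)\|z\|^2$ there.

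Given a controller $K$, set $z_{<j}=0$ and $z_j=1$. Fill in the later coordinates in order, using $K$ for the controls and $\psi_i(z)=0$ for the states. The resulting vector is nonzero, lies in $\mathcal V$ and obeys $K$. ∎

The step (4.2) acts as exploration. The learner excites a direction in which $c\,z^\top Mz$ grows faster than its own cost.

### 4.2. The nested algorithm

From now on $c=(1+\epsilon)^2(p+1)$ in the algorithm, and $\Pi_{\mathcal V}$ is the orthogonal projector onto $\mathcal V$.

> **Algorithm 1 (Inner loop).** Input: $M\in\mathcal C$.
> 1. Apply Lemma 4.2 to $M$.
> 2. In case (a), return $M$ and the rule.
> 3. In case (b), set $M\leftarrow\operatorname{Proj}_{\mathcal C}\big(M+\frac{\epsilon}{2(p+1)}\Pi_{\mathcal V}\big)$ and go to step 1.

> **Algorithm 2 (Outer loop).** Start from $M=I$. For $k=1,2,\dots$:
> 1. Call Algorithm 1 on $M$ to obtain $M_k$ and a rule.
> 2. Play the rule for one episode and record the trajectory $z^k$.
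> 3. Let $\bar J_k=\max\{1,J_1,\dots,J_k\}$ and $\eta_k=\epsilon/(c\bar J_k)$.
> 4. Set $M\leftarrow\operatorname{Proj}_{\mathcal C}\big(M_k-\eta_kz^k(z^k)^\top\big)$.

**Comparison to the nested algorithm in [1].** The inner loop of [1] applies trial disturbances to the system. Ours uses no samples, because it solves a fictitious game defined by $M$. The guarantees also differ. The method of [1] outputs an approximate equilibrium gain. We bound the cost incurred during learning, using rules that may be nonlinear and history dependent.

## 5. Competitive Analysis and Lower Bounds

### 5.1. Robustness during learning

Different certificates rely on different controllers. The next lemma shows that a single direction nevertheless brings $M$ closer to all of them. This is where the number $p+1$ enters.

**Lemma 5.1 (Separation).** In case (b), every certificate $M^*$ satisfies

$$
\langle M^*,\Pi_{\mathcal V}\rangle\ge1,\qquad\text{whereas}\qquad\langle M,\Pi_{\mathcal V}\rangle\le1-\epsilon/2 .
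$$

Consequently, step 3 of Algorithm 1 decreases $\|M-M^*\|_F^2$ by at least $\epsilon^2/(4(p+1))$ for every certificate $M^*\in\mathcal C$.

*Proof.* Take a unit vector $v\in\mathcal V$ that obeys the controller associated with $M^*$. Since $\Pi_{\mathcal V}\succeq vv^\top$ and $M^*\succeq0$, we have $\langle M^*,\Pi_{\mathcal V}\rangle\ge v^\top M^*v\ge1$. Summing the inequality in (b) over an orthonormal basis of $\mathcal V$ gives

$$
\langle M,\Pi_{\mathcal V}\rangle\le\frac{(1+\epsilon)(p+1)}{c}=\frac1{1+\epsilon}\le1-\frac\epsilon2 .
$$

Let $\tau=\epsilon/(2(p+1))$. The projection is nonexpansive and $\|\Pi_{\mathcal V}\|_F^2\le p+1$. So the squared distance decreases by at least $\tau\epsilon-\tau^2(p+1)=\epsilon^2/(4(p+1))$. ∎

Taking $M^*=I$ shows that Algorithm 1 stops after at most $4(p+1)q\kappa^2/\epsilon^2$ updates. The work per episode is therefore polynomial in $q$, $\kappa$ and $1/\epsilon$, counted in real arithmetic operations and eigendecompositions.

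**Theorem 5.2 (Pathwise guarantee).** Run Algorithm 2 with states generated by an arbitrary mechanism. In every episode, $|z^k_i|\le\Gamma\|z^k_{<i}\|$ for $i\in\mathcal U$. Moreover, for all $T_1\le T_2$, and for every plant $G$ and controller $K$ with $\|X_{G,K}\|^2\le\kappa$,

$$
\sum_{k=T_1}^{T_2}J_k\le(1+\epsilon)^3(Nd+1)\sum_{k=T_1}^{T_2}\|X_{G,K}z^k\|^2+\frac{16(p+1)^2q\kappa^2}{\epsilon}\,\bar J_{T_2}. \tag{5.1}
$$

*Proof.* The bound on the controls is part of Lemma 4.2(a). Let $M^*=X_{G,K}^\top X_{G,K}$, which is a certificate in $\mathcal C$. Put $\Delta_k=\|M_k-M^*\|_F^2\le q\kappa^2$. By Lemma 5.1, the inner loop does not increase the distance to $M^*$. Hence

$$
\Delta_{k+1}\le\Delta_k-2\eta_k(z^k)^\top(M_k-M^*)z^k+\eta_k^2J_k^2 .
$$

We have $J_k\le c\,(z^k)^\top M_kz^k$ by Lemma 4.2(a), and $c\eta_kJ_k\le\epsilon$ by the choice of $\eta_k$. Therefore

$$
J_k\le c\,(z^k)^\top M^*z^k+\frac{c\,(\Delta_k-\Delta_{k+1})}{2\eta_k}+\frac\epsilon2J_k. \tag{5.2}
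$$

The sequence $1/\eta_k$ is nondecreasing. Summation by parts thus bounds the sum of the middle terms by $cq\kappa^2/(2\eta_{T_2})=c^2q\kappa^2\bar J_{T_2}/(2\epsilon)$. Move the last terms to the left, and use $(1-\epsilon/2)^{-1}\le1+\epsilon\le2$ and $c\le4(p+1)$. ∎

**Remark 5.3.** Theorem 5.2 does not use a state-space model. The vector $x_h$ can be the measured output of a linear plant of unknown order, provided that the cost depends only on outputs and controls. The theorem also holds for all comparison controllers at once. If one of them attenuates disturbances at level $\gamma$, then the learner attenuates them at level $(1+\epsilon)^{3/2}\sqrt{Nd+1}\,\gamma$, up to the last term of (5.1). It does not need to know $\gamma$.

### 5.2. The optimal competitive ratio

The bound $\Gamma$ does not grow during learning. This allows us to control the last term of (5.1).

**Theorem 5.4 (Upper bound).** For every game with $\|X^*\|^2\le\kappa$ and every admissible opponent, Algorithm 2 satisfies, for all $T$,

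$$
\sum_{k=1}^T\mathbb EJ_k\le(1+\epsilon)^3(Nd+1)\sum_{k=1}^T\big(V^*+\mathbb EW_k\big)+C\,\mathbb E\max_{k\le T}\big(1+\|\boldsymbol\xi^k\|^2\big).
$$

The constant $C$ depends on the game, $\ell$, $\kappa$ and $\epsilon$, but not on $T$. The last term is $o(T)$, and it is bounded if the noise is bounded.

*Proof.* Combine the bound on the controls, admissibility and (3.1). Induction over the stages gives $J_k\le C'(1+\|\boldsymbol\xi^k\|^2)$, with $C'$ independent of $k$. This bounds $\bar J_T$, and it shows that all states and inputs are square integrable.

The states of the trajectory $X^*z^k$ satisfy $x'_0=x_0$ and

$$
x'_{h+1}=(A_h-B_hK_h^*)x'_h+D_hw_h+\xi_h ,
$$

where $w_h$ is the input that the opponent actually played. The noise $\xi_h$ has mean zero and is independent of $(x_h',w_h)$. Apply the left inequality of (3.2) at $(x'_h,w_h)$, take expectations and sum over $h$. This gives

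$$
\mathbb E\|X^*z^k\|^2\le V^*+\mathbb EW_k .
$$

The claimed inequality now follows from (5.1).

Finally, let $Z_k=1+\|\boldsymbol\xi^k\|^2$. For every $a>0$, we have $\mathbb E\max_{k\le T}Z_k\le a+T\,\mathbb E[Z_1\mathbf 1_{Z_1>a}]$. Since $Z_1$ is integrable, the left-hand side is $o(T)$. ∎

**Remark 5.5.** The constant $C$ can be exponential in $N$, and no learner avoids this in general. Take $x_{h+1}=a_hx_h+u_h$ with $x_0=1$, unit weights, and $a_h=\pm2$ with independent uniform signs. Then $V^*\le5$. In the first episode, every learner has $\mathbb Ex_{h+1}^2\ge4\,\mathbb Ex_h^2$, so $\mathbb EJ_1\ge4^N$.

We now show that the factor cannot be improved. In the construction, at most one scalar decision is useful. Whenever the learner tries it, the opponent makes it look like all the others.

**Theorem 5.6 (Optimal ratio).** For all $N,d\ge1$,

$$c^*(N,d)=Nd+1 .$$

More precisely, the following lower bounds hold for all learners, including randomized learners that know the family.

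1. For each $c<Nd+1$, there is a family of $Nd+1$ games, with $m=d+1$ and $n=1$, on which no learner is $c$-competitive.
2. For each $c<(N-1)d+1$, there is a finite family with $m=2d+1$ and $n=1$ on which no learner is $c$-competitive, even if the opponent uses one feedback $w_h=-L_hx_h$ in all episodes.

The families can be chosen without noise, or with bounded zero-mean noise of positive definite covariance.

*Proof.* The matrix $X^*$ depends continuously on the matrices of the game, so it is bounded on a compact family. Theorem 5.4 then gives $c^*(N,d)\le Nd+1$.

*Part 1.* Let $\alpha>0$ be small and $\delta=\alpha^3$. Write $x=(s,y)\in\mathbb R\times\mathbb R^d$. Take

$$
Q_h=\operatorname{diag}(\delta,I)\ \ (h<N),\qquad Q_N=I,\qquad R_h^u=\delta I,\qquad R_h^w=1+\alpha,
$$

with $x_0=(1,0)$ and no noise. Game $0$ has $D_h=0$ and the reference dynamics $(s_{h+1},y_{h+1})=(s_h,u_h)$. Using zero controls shows that its value is at most $1+N\delta$.

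For $0\le r<N$ and $1\le i\le d$, game $(r,i)$ differs from game $0$ only at stage $r$, where

$$
(s_{r+1},y_{r+1})=(s_r,u_r)+\big(u_r^{(i)}+w_r\big)(\alpha,-e_i). \tag{5.3}
$$

Here $e_i$ is the $i$-th unit vector and $u_r^{(i)}=e_i^\top u_r$. Consider the controller that plays $u_r=-(s_r/\alpha)e_i$, and zero at the other stages. From $x_0=(s,0)$ it produces $x_{r+1}=w_r(\alpha,-e_i)$, and

$$
J\le\big(N\delta+\delta/\alpha^2\big)s^2+\big(1+\alpha^2(1+N\delta)\big)w_r^2 .
$$

For small $\alpha$, the coefficient of $w_r^2$ is less than $1+\alpha$. By Lemma A.1, Assumption 3.2 holds and the value is at most $N\delta+\alpha$.

In game $(r,i)$, let the opponent play $w_r=-u_r^{(i)}$ and zero otherwise. In game $0$, let it play zero. All $p+1$ games then follow the reference dynamics. Hence $J_k\ge1+\|\boldsymbol u^k\|^2$, where $\boldsymbol u^k$ is the control sequence of episode $k$. Summed over the games, the efforts equal $(1+\alpha)\|\boldsymbol u^k\|^2$ and the values are at most $1+\mathcal O(\alpha)$. Lemma A.2 excludes every $c<(p+1)/(1+\mathcal O(\alpha))$. Now let $\alpha\to0$.

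*Part 2.* Add a buffer state $b_{h+1}=u_h$, with $b_0=0$ and weight $\delta I$. Replace $u_h$ by $b_h$ in the reference dynamics and in (5.3), and use only the stages $1\le r<N$.

The comparison controller now plays $u_{r-1}=-(s_{r-1}/\alpha)e_i$. The buffer adds $\delta s^2/\alpha^2$ to the bound on its cost. The opponent plays the state feedback $w_r=-b_r^{(i)}$. We have $J_k\ge1+\sum_{r=1}^{N-1}\|b_r\|^2$, and the efforts sum to $(1+\alpha)\sum_{r=1}^{N-1}\|b_r\|^2$. Lemma A.2 applies to these $(N-1)d+1$ games as before.

*Noise.* Give $x_0$ a uniform random sign. Add independent, bounded, zero-mean noise with positive definite covariance to $x_0$ and to each transition. The games remain indistinguishable, and the lower bounds on $J_k$ hold in expectation. The matrices $P_h$ do not depend on the noise, so the values change arbitrarily little when the noise is small. ∎

### 5.3. Observed costs and time-invariant games

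The algorithm of [1] also observes the cost $J_k-W_k$ of each episode. The next result limits what this information can achieve against a real opponent.

**Theorem 5.7 (Observed costs).** Let $c\ge1$. There is a finite family of noise-free games, with $m=Nd+1$ and $n=2$, that has the following property. Take any learner that also observes $W_k$ after each episode, and any $T\le\frac14e^{Nd/(3c)}$. Then there are a game in the family and an admissible opponent such that, with probability at least $1/2$,

$$
J_k\ge c\,(V^*+W_k)+\tfrac12\qquad\text{for every }k\le T .
$$

In these games, one of the two disturbance inputs does not affect the state.

The factor $N$ in Theorem 5.6 comes from games whose matrices vary between stages. Define $c^*_{\rm TI}(N,m,d)$ as in Definition 3.3, using only games with $m$ states, with $\xi_h=0$, and with matrices independent of $h$. The terminal weight $Q_N$ may differ from the running weight.

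**Theorem 5.8 (Time-invariant games without process noise).** For all $N,m,d$,

$$c^*_{\rm TI}(N,m,d)\le\min\{Nd+1,\ 3m+d\}.$$

For all $m,d$,

$$
\liminf_{N\to\infty}c^*_{\rm TI}(N,m,d)\ge\max\Big\{d+1,\ \frac{m-5}4\Big\}\ge\frac{m+d}9 .
$$

Both theorems are proved in Appendix B.

## 6. Conclusion

When a finite-horizon zero-sum LQ game is learned from states alone, against an opponent of linear growth that sees the controls, the optimal worst-case competitive ratio is $Nd+1$. A nested gradient method on quadratic certificates comes arbitrarily close to this ratio. Three questions remain open: (a) the exact ratio for time-invariant games, and whether it stays independent of the horizon under process noise; (b) the exact ratio, between $(N-1)d+1$ and $Nd+1$, for randomized learners whose current control is hidden from the opponent; and (c) conditions on the plant under which the additive term is polynomial in $N$.

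## Appendix A. Technical Lemmas

**Lemma A.1 (Verification).** Consider (3.1) without noise, and fix $\bar x\in\mathbb R^m$ and $\vartheta<1$. Suppose that some controller guarantees $J\le vs^2+\vartheta W$ for every initial state $x_0=s\bar x$ and every disturbance sequence. Then Assumption 3.2 holds, and $\bar x^\top P_0\bar x\le v$.

*Proof.* Suppose that the assumption fails. Let $h$ be the last stage at which $H=R_h^w-D_h^\top P_{h+1}D_h$ is not positive definite. Then (3.2) holds at all later stages.

Start from $x_0=0$ and apply no disturbance before stage $h$, so that $x_h=0$ and $u_h=0$. Choose $w_h\ne0$ with $w_h^\top Hw_h\le0$, and use the gains $L^*$ afterward. The right inequality of (3.2) gives $J-W\ge-w_h^\top Hw_h\ge0$. Since $W>0$, this contradicts $J\le\vartheta W$.

So the assumption holds. Playing $L^*$ from $x_0=\bar x$ now gives $\bar x^\top P_0\bar x\le J-W\le v$. ∎

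**Lemma A.2 (Indistinguishable games).** Consider $r$ games with common weights and noise law, each with an admissible opponent. Suppose that every learner generates the same trajectories in all of them. Suppose also that, for every learner and every $k$,

$$
\mathbb EJ_k\ge1,\qquad\sum_{i=1}^r\big(V_i^*+\mathbb EW_k^{(i)}\big)\le b\,\mathbb EJ_k ,
$$

where $V_i^*$ and $W_k^{(i)}$ refer to game $i$. Then no learner is $c$-competitive for $c<r/b$.

*Proof.* Let $S_T=\sum_{k\le T}\mathbb EJ_k\ge T$. Adding (3.3) over the games gives $rS_T\le cbS_T+o(T)$. Hence $r\le cb$. ∎

## Appendix B. Proofs of the Remaining Results

### B.1. Proof of Theorem 5.7

*The games.* Let $\delta=1/(18Nc)$, $x=(s,y)\in\mathbb R\times\mathbb R^p$ and $x_0=(1,0)$. Take $Q_h=\delta I$ for $h<N$, $Q_N=I$, $R_h^u=\delta I$ and $R_h^w=\frac32I_2$.

In the reference dynamics, $s$ is constant and $u_h$ is added to the $h$-th block of $y$. Let $\bar y$ be the result of this addition at the last stage. It is linear in $(x_{N-1},u_{N-1})$, and it equals $\boldsymbol u$ when $y_0=0$.

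For $a\in\{\pm p^{-1/2}\}^p$, game $a$ follows the reference dynamics except at the last stage, where

$$
x_N=(s_{N-1},\bar y)+\big(a^\top\bar y+w^{(1)}_{N-1}\big)\big(\tfrac12,-a\big).
$$

From $x_0=(s,0)$, the controls $\boldsymbol u=-2sa$ give $x_N=w^{(1)}_{N-1}(\frac12,-a)$. Hence $J\le9N\delta s^2+\frac54(w^{(1)}_{N-1})^2$. By Lemma A.1, Assumption 3.2 holds and $cV^*\le\frac12$.

*The opponent.* Let $\tau=2/(3c)$. The opponent acts only at the last stage, with

$$
w^{(1)}=-a^\top\boldsymbol u,\qquad w^{(2)}=\big(\tau\|\boldsymbol u\|^2-(a^\top\boldsymbol u)^2\big)_+^{1/2}.
$$

It is admissible because $\|w\|\le\|\boldsymbol u\|$. The states follow the reference dynamics, so $J\ge1+\|\boldsymbol u\|^2$. Whenever $(a^\top\boldsymbol u)^2\le\tau\|\boldsymbol u\|^2$, the effort is $W=\|\boldsymbol u\|^2/c$.

*Coupling.* Run the learner on the reference dynamics, with the artificial observations $W_k=\|\boldsymbol u^k\|^2/c$. This run does not depend on $a$. If $a$ is uniform and independent of the run, Hoeffding's inequality gives

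$$
\mathbb P\big(\exists k\le T:\ (a^\top\boldsymbol u^k)^2>\tau\|\boldsymbol u^k\|^2\big)\le2Te^{-\tau p/2}\le\tfrac12 .
$$

By averaging, the same bound holds for some fixed $a$. Outside this event, induction on $k$ shows that the run in game $a$, with the same private randomness, coincides with the artificial run. Then for all $k\le T$,

$$J_k\ge1+cW_k\ge c(V^*+W_k)+\tfrac12. \qquad ∎$$

### B.2. Proof of Theorem 5.8: upper bound

The bound $Nd+1$ follows from Theorem 5.4. For the bound $r:=3m+d$, we run the nested algorithm on $r\times r$ matrices. Let $\varphi_h=(x_h,u_h,x_{h+1})$ and

$$
\Phi(z)=\operatorname{diag}\Big(x_0x_0^\top,\ \sum_{h<N}\varphi_h\varphi_h^\top\Big)\succeq0 .
$$

There is a constant $a\ge1$, depending only on the known weights, with $\|\Phi(z)\|_F\le\operatorname{Tr}\Phi(z)\le a\|z\|^2$. For $H\succeq0$, define the symmetric matrix $\mathcal M(H)$ by $z^\top\mathcal M(H)z=\langle H,\Phi(z)\rangle$. Then $0\preceq\mathcal M(H)\preceq a\|H\|I$.

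*Certificates.* Enlarge each game by replacing $D$ with $[D,\sqrt\delta I]$ and $R^w$ with $\operatorname{diag}(R^w,I)$. By continuity and compactness, there is one $\delta>0$ for which every enlarged game satisfies Assumption 3.2 and has a value matrix $\tilde P_0\preceq(1+\epsilon)P_0$. Put

$$
S=D(R^w)^{-1}D^\top+\delta I,\qquad E=[-A,\,-B,\ I],\qquad H^*=\operatorname{diag}\big(\tilde P_0,\ E^\top S^{-1}E\big).
$$

In the enlarged game, the least effort that produces a transition $\varphi$ is $\varphi^\top E^\top S^{-1}E\varphi$. So (3.2) for that game shows that $\mathcal M(H^*)$ is a certificate. On the trajectories of the original game,

$$
\langle H^*,\Phi(z^k)\rangle\le(1+\epsilon)\,x_0^\top P_0x_0+W_k. \tag{B.1}
$$

Let $c=(1+\epsilon)^2r$, $\nu=\epsilon/(4ac)$ and $H^\circ=H^*+\nu I$. Choose $\kappa\ge1$ so that $\mathcal C'=\{H:\nu I\preceq H\preceq\kappa I\}$ contains $H^\circ$ for every game in the family.

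*Inner loop.* Given $H\in\mathcal C'$, apply Lemma 4.2 to $\mathcal M(H)$, with $a\kappa$ in place of $\kappa$. In case (b), there is $v\ne0$ with

$$
\langle H^\circ,\Phi(v)\rangle\ge\|v\|^2\ge(1+\epsilon)\,r\,\langle H,\Phi(v)\rangle>0 .
$$

Since $H^\circ\preceq\operatorname{Tr}(H^{-1}H^\circ)\,H$, it follows that $\operatorname{Tr}(H^{-1}H^\circ)\ge(1+\epsilon)r$. Equivalently, $\langle H^\circ-H,H^{-1}\rangle\ge\epsilon r$. Also $\|H^{-1}\|_F^2\le r/\nu^2$. The update

$$H\leftarrow\operatorname{Proj}_{\mathcal C'}(H+\epsilon\nu^2H^{-1})$$

therefore decreases $\|H-H^\circ\|_F^2$ by at least $\epsilon^2\nu^2r$. After finitely many updates, we reach a matrix $H_k$ in case (a).

*Outer loop.* Play the resulting rule. Then set $H\leftarrow\operatorname{Proj}_{\mathcal C'}(H_k-\eta_k\Phi(z^k))$, with $\eta_k=\epsilon/(2ca^2\bar J_k)$. Let $\Delta_k=\|H_k-H^\circ\|_F^2$. The computation leading to (5.2) gives

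$$
J_k\le c\,\langle H^\circ,\Phi(z^k)\rangle+\frac{c\,(\Delta_k-\Delta_{k+1})}{2\eta_k}+\frac\epsilon4J_k .
$$

Replacing $H^\circ$ by $H^*$ costs at most $c\nu aJ_k=\epsilon J_k/4$. Summing as in Theorem 5.2 yields

$$
\sum_{k\le T}J_k\le(1+\epsilon)^3r\sum_{k\le T}\langle H^*,\Phi(z^k)\rangle+\mathcal O(\bar J_T).
$$

The rules have uniformly bounded gain, so $\mathbb E\bar J_T=o(T)$ as in Theorem 5.4. By (B.1), this learner is $(1+\epsilon)^4(3m+d)$-competitive. ∎

### B.3. Proof of Theorem 5.8: lower bound

We give two families. Either can be padded with states that stay at zero and with controls that have no effect. Below, $\eta=N^{-1/2}$, $\delta=N^{-3}$, $Q=\delta I$, $R^u=I$, $R^w=1+3\eta$ and $w_{-1}=0$. The horizon $N$ is large, and the constants in $\mathcal O(\cdot)$ depend only on $m$ and $d$.

*The bound $d+1$.* Take a scalar state $s$, with $s_0=1$ and $Q_N=1$. Game $0$ has $s_{h+1}=s_h$, and its value is at most $1+N\delta$. For $1\le i\le d$, game $i$ has

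$$s_{h+1}=s_h+u_h^{(i)}+w_h .$$

Past disturbances can be recovered from the states and controls, so $u_h=-(w_{h-1}+s_0/N)e_i$ defines a controller. For any $s_0$, it gives $s_h=(1-h/N)s_0+w_{h-1}$. Using $(a+b)^2\le(1+\eta)a^2+(1+\eta^{-1})b^2$, we obtain

$$
J\le\mathcal O(\eta)\,s_0^2+\big(1+\eta+\mathcal O(1/N)\big)\sum_hw_h^2. \tag{B.2}
$$

By Lemma A.1, game $i$ satisfies Assumption 3.2 and has value $\mathcal O(\eta)$.

The opponent $w_h=-u_h^{(i)}$ makes game $i$ look like game $0$. Then $J_k\ge1+\|\boldsymbol u^k\|^2$, and the efforts sum to $(1+3\eta)\|\boldsymbol u^k\|^2$. Lemma A.2 gives the lower bound $(d+1)/(1+\mathcal O(\eta))$.

*The bound $(m-5)/4$.* Assume $L:=m-3\ge3$, and use one control input. The state is $(s,\zeta,b)\in\mathbb R\times\mathbb C\times\mathbb R^L$, where $\mathbb C$ is identified with $\mathbb R^2$. It starts at $(1,0,0)$. The coordinate $s$ is constant, and $b_h=(u_{h-1},\dots,u_{h-L})$ is a shift register. The terminal cost is $(s+\operatorname{Re}\zeta_N)^2+\delta\|x_N\|^2$.

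There is one game for each $L$-th root of unity $\omega$ with positive imaginary part. This gives at least $(m-5)/2$ games. In game $\omega$,

$$
\zeta_{h+1}=\omega\zeta_h+\alpha\,(f_\omega^\top b_h+w_h),\qquad (f_\omega)_l=\tfrac2L\operatorname{Re}\,\omega^{l+1},\qquad\alpha=(L+1)^{-1/2}.
$$

The vectors $f_\omega$ are orthogonal, with $\|f_\omega\|^2=2/L$ and $\sum_{l=1}^L(f_\omega)_l\,\omega^{-(l+1)}=1$. By the last identity, for $0\le j<N-L$, the control $u_j$ enters $\zeta_N$ with coefficient $\alpha\omega^{N-j}$. This is also the coefficient of $w_{j-1}$.

Let $\gamma_j=\operatorname{Re}\,\omega^{N-j}$ for $0\le j<N-L$, so that $\|\gamma\|^2=N/2+\mathcal O(1)$. From the initial state $(s_0,0,0)$, use the controller

$$
u_j=-w_{j-1}-\frac{s_0\gamma_j}{\alpha\|\gamma\|^2}\quad(j<N-L),\qquad u_j=0\quad(j\ge N-L).
$$

In $s_0+\operatorname{Re}\zeta_N$, it cancels $s_0$ and all but the last $L+1$ disturbances. By the Cauchy–Schwarz inequality,

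$$
(s_0+\operatorname{Re}\zeta_N)^2\le\sum_{h\ge N-L-1}w_h^2 .
$$

The controls and states satisfy

$$
\|\boldsymbol u\|^2\le(1+\eta)\sum_{h<N-L-1}w_h^2+\mathcal O(\eta)s_0^2,\qquad
\sum_{h\le N}\|x_h\|^2\le\mathcal O(N^2)\Big(s_0^2+\sum_hw_h^2\Big).
$$

Hence (B.2) holds again. By Lemma A.1, each game satisfies Assumption 3.2 and has value $\mathcal O(\eta)$.

The state feedback $w_h=-f_\omega^\top b_h$ keeps $\zeta$ at zero, so the games are indistinguishable and $J_k\ge1+\|\boldsymbol u^k\|^2$. By orthogonality, the efforts sum to at most

$$
(1+3\eta)\,\frac2L\sum_h\|b_h\|^2\le2(1+3\eta)\|\boldsymbol u^k\|^2 .
$$

For large $N$, the values sum to at most $2$. Lemma A.2 then gives the lower bound $(m-5)/(4(1+3\eta))$.

Let $N\to\infty$ in both bounds. Finally,

$$
\max\Big\{d+1,\frac{m-5}4\Big\}\ge\frac59(d+1)+\frac49\cdot\frac{m-5}4=\frac{m+5d}9\ge\frac{m+d}9. \qquad ∎
$$
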